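# Time Windows on the Line and on Minor-Closed Classes of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A vehicle moves in an edge-weighted graph and earns the profit of each request that it reaches within the request's time window. This is orienteering with time windows. Our main result is that if requests take time to serve, then the *line* is as hard as an arbitrary directed graph. There is no constant factor approximation unless P = NP, and no $o(\sqrt{\log n/\log\log n})$ approximation unless NP has sub-exponential algorithms. This holds with unit profits and arbitrary service times, and also with unit service times and arbitrary profits. It matches the upper bound of Zhao and Xiao for directed graphs.

If service is instantaneous but a request may have several windows, we rule out a ratio of $o(\log n/\log\log n)$ on the line under the same assumption, even in quasi-polynomial time. The recursive greedy algorithm of Chekuri and Pál is therefore optimal for this problem, up to a constant factor, already on the line.

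We complement these bounds with an algorithm and obtain a dichotomy for every minor-closed class of undirected graphs. Assuming P ≠ NP, the problem with one window and instantaneous service has a constant factor approximation exactly when the class excludes a comb. With service times, or with several windows, it has one exactly when the class excludes a path. On every other minor-closed class the lower bounds above apply.

## 1 Introduction

In a routing problem with time windows, a vehicle must decide both where to go and when to work. Chekuri and Pál [8] pointed to this mixture of network design and scheduling as a source of difficulty. Their recursive greedy algorithm gives a logarithmic approximation in quasi-polynomial time on directed graphs, and it handles service times, several windows per request, and submodular rewards. They left the true approximability open, and noted that even on the line only NP-hardness [16] was known.

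Zhao and Xiao [17] recently settled the case of general graphs with one window per request. The best polynomial time ratio has order $\sqrt{\log n/\log\log n}$, unless NP has sub-exponential algorithms. Their hard instances are ultrametrics, so arbitrary trees are hard. This does not tell us about simpler networks. The basic example is a machine that moves along a rail and needs time to process each job. Without travel this is interval scheduling, which has a constant factor approximation [2, 4]. With travel along a line, to our knowledge, no super-constant lower bound was known.

In this paper we show that scheduling on a line already has the full difficulty of the general problem. We then identify exactly which minor-closed classes of networks avoid it. We first define the problems.

**Orienteering with time windows:** We are given an undirected graph $G$ with non-negative integer edge lengths $\ell$, nodes $s,t$, and times $\sigma\le\tau$. A *timed walk* is a sequence of *visits* $(v_0,T_0),\dots,(v_k,T_k)$ with $(v_0,T_0)=(s,\sigma)$, $v_k=t$ and $T_k\le\tau$. Consecutive nodes are equal or adjacent, and $T_{i+1}\ge T_i+\ell(v_i,v_{i+1})$, where $\ell(v,v)=0$. A *request* has a node, a non-negative profit and a window $[R,D]$. It is served if its node is visited at a time in its window. The problem OTW asks for a timed walk that maximizes the total profit of the requests served. *On the line* means that $G$ is a path.

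**Service times and several windows:** In OTW with service times, a request with service time $p$ must occupy the vehicle at its node for $p$ consecutive time units inside its window. Requests are served one at a time. In OTW with several windows, service is instantaneous, and a request pays once if it is served in any of its windows. In this variant we also consider rewards given by an oracle for a monotone submodular function of the set of requests served.

Throughout, $n$ is the number of nodes plus the number of windows, and $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$, where $N$ is the input length. All algorithms are deterministic.

**Results:** Our main theorem concerns service times.

**Theorem 1.1** *OTW with service times on the line has no polynomial time constant factor approximation unless P = NP. It has no quasi-polynomial time $o(\sqrt{\log n/\log\log n})$ approximation unless NP ⊆ SUBEXP. Both statements hold with unit profits and arbitrary service times, and both hold with unit service times and arbitrary profits.*

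The first half of the construction also gives a tight bound for several windows.

**Theorem 1.2** *OTW with several windows on the line, with unit profits, has no polynomial time constant factor approximation unless P = NP. It has no quasi-polynomial time $o(\log n/\log\log n)$ approximation unless NP ⊆ SUBEXP.*

The *$k$-comb* is a path on $k$ nodes with one leaf attached to each node. A minor-closed class either excludes some comb or contains all of them, and the same is true for paths.

**Theorem 1.3** *Let $\mathcal G$ be a minor-closed class, and consider instances on graphs of $\mathcal G$ with arbitrary edge lengths. Each problem below has a polynomial time constant factor approximation if $\mathcal G$ excludes a graph of the stated kind. Otherwise it has none unless P = NP, and, if NP ⊄ SUBEXP, the best ratio has the order shown.*

| Problem | Excluded graph | Best ratio otherwise |
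|---|---|---|
| OTW | a comb | $\sqrt{\log n/\log\log n}$, in polynomial time |
| OTW with service times | a path | $\sqrt{\log n/\log\log n}$, in polynomial time |
| OTW with several windows, additive or submodular reward | a path | $\log n/\log\log n$, in quasi-polynomial time |

The upper bounds in the last column come from [17] and [8]. The lower bounds and the constant factor algorithms are proved here. For example, OTW has a constant factor approximation on wheels and on spiders with any number of legs, but not on caterpillars of maximum degree three.

**Related Work:** Tsitsiklis [16] proved NP-hardness on the line. Bar-Yehuda, Even and Shahar [3] gave an $O(\log n)$ approximation on the line without service times. Their bound for service times depends on a density parameter. Bansal et al. [1] gave an $O(\log^2 n)$ approximation in metric spaces.

For several windows, Garg, Khanna and Kumar [10] proved a lower bound of order $\log\log n/\log\log\log n$ on trees, and the bound of [17] raises this to $\sqrt{\log n/\log\log n}$. For general submodular rewards in general graphs, a lower bound of order $\log n/\log\log n$ appears in [9, Theorem 28], under assumptions that include the projection games conjecture. See [15] for polynomial time algorithms in that setting.

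Our lower bounds use two earlier ideas. Composing a hard instance recursively so that each level loses some coverage goes back to Halperin and Krauthgamer [11]. The plan of mapping nested time blocks to nested sets of locations, so that coloring errors force blocks to share locations, is that of Zhao and Xiao [17]. We add a layout of this structure on the line, and a second recursion in which service times enforce it. We prove everything we need from the hardness of 3-coloring.

Our algorithm recurses along an elimination of the graph in the sense of Bulian and Dawar [5]. Each level uses the two-phase stack method for interval scheduling [2, 4], in the form developed for submodular objectives by Levin and Wajc [12] and by Chekuri and Quanrud [7].

## 2 Preliminaries

We assume that all times in the input are integers. Rounding down the times of a timed walk keeps it feasible and loses no request, so we may take visit times to be integers. A reward function $f$ satisfies $f(\emptyset)=0$. We write $f_X(Y)=f(X\cup Y)-f(X)$, and we identify a walk with the set of requests it serves. If $f$ is additive, or monotone submodular, then so is $f_X$.

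**Removing service times:** Consider a request at $v$ with service time $p$ and window $[R,D]$. Replace it by an instantaneous request at a new leaf at distance $p/2$ from $v$, with window $[R+p/2,D-p/2]$. A round trip to the leaf simulates the service, and conversely. Doubling all times and lengths restores integrality. We call this the *leaf transformation*.

We use the following published results.

**Fact 2.1** (Petrank [14]) *There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.*

We call these yes-graphs and no-graphs, and assume that they have no isolated nodes.

**Fact 2.2** *On arbitrary graphs, OTW has a polynomial time $O(\sqrt{\log n/\log\log n})$ approximation* [17, Theorem 2]. *OTW with several windows and a monotone submodular reward has a quasi-polynomial time $O(\log n/\log\log n)$ approximation* [8, Sections 3.3 and 4.1, with $h=\lceil\log n\rceil$].

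**Depth:** A path has *path-depth* 0. Any other connected graph $G$ has path-depth one more than the minimum path-depth of $G-v$ over its nodes $v$. For a disconnected graph we take the maximum over the components. The *node-depth* is defined in the same way, with single nodes in place of paths. It is the tree-depth [13] minus one. Deleting a node does not increase either parameter, and decreases it by at most one.

## 3 The Recursive Construction

Both lower bounds start from a *timetable*. It has $S$ time slots and $S$ sites, which are the integers $0,\dots,S-1$. In slot $t$ the vehicle may use one site from a set $A_t$, and after slot $t$ it has time $g_t$ to travel. Informally, the timetable works as follows.

- The slots are the leaves of a tree of depth $m$. The sites are numbers with $m$ digits, and each digit contains a color.
- To choose its sites, the vehicle has to color the input graph at each internal node of the tree.
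- Using two colors for one variable requires a long trip.
- Wrong colorings send different slots to the same site. After $m$ levels only an $O(1/m)$ fraction of the sites is used.

**Lemma 3.1** *There is a constant $c_0$ with the following property. Given a graph with $M$ edges and an integer $m\ge2$, one can compute in time $(mM)^{O(m)}$ integers $S,L\le(mM)^{O(m)}$ with $m$ dividing $L$, sets $A_1,\dots,A_S$ of sites, and positive integers $g_0,\dots,g_S$ with sum $LS/m$, such that:*

*(a) Distinct sites in the same set $A_t$ differ by more than $L+1$.*

*(b) For a yes-graph there are distinct sites $x_t\in A_t$, $1\le t\le S$, with $|x_{t+1}-x_t|\le g_t$ for $0\le t\le S$, where $x_0=x_{S+1}=0$.*

*(c) For a no-graph, let $t_1<\dots<t_k$ and $y_i\in A_{t_i}$ satisfy $\sum_i|y_{i+1}-y_i|\le4LS$. Then the $y_i$ take at most $c_0S/m$ distinct values.*

Part (c) allows the vehicle $4m$ times the travel available in (b). We need this slack in Section 3.4.

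### 3.1 Building the Timetable

Choose a prime $q$ between $\max(4M,m^3)$ and twice this number. Set
$$\Lambda=q^3,\qquad L=4m^2\Lambda,\qquad Q=4m^2L+1,\qquad K=3Q\Lambda,\qquad S=K^m .$$

**Triples:** Create a variable for each node and each edge of the graph. These variables may take any color in $\{0,1,2\}$. Add three variables whose colors are fixed to be $0$, $1$ and $2$. There are at most $\Lambda$ variables, and all colorings below respect the fixed colors.

Each edge gives an ordered triple consisting of its two ends and its own variable. Take $\lfloor q/2M\rfloor$ copies of each such triple, which gives between $q/4$ and $q/2$ triples. Add copies of the triple of fixed variables until there are $q$ triples, and index them by $\mathbb F_q$.

Call a triple *rainbow* if it receives all three colors. For a yes-graph, some coloring makes every triple rainbow. For a no-graph and any coloring $\chi$, at least half of the triples are rainbow and at least a $\gamma/4$ fraction are not.

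Let $N_a^\chi(e)$ be the number of variables of color $a$ in triple $e$. The count vectors of a rainbow triple and a non-rainbow triple have squared distance at least 2. The sum of the three variances is half the expected squared distance between the vectors of two independent triples. Hence, for a no-graph and uniformly random $e$,
$$\frac13\sum_{a=0}^{2}\operatorname{Var}_e N_a^\chi(e)\ \ge\ \frac13\cdot\frac12\cdot\frac\gamma4\cdot2=\frac{\gamma}{12}.\tag{1}$$

**Slots:** A *label* is a vector $\lambda=(\theta,\alpha,\beta)\in\mathbb F_q^3$. We also number the labels $0,\dots,\Lambda-1$. Build a tree of depth $m$ in which each internal node has $K$ children, named $(b,\lambda,r)$. Here $b\in\{0,\dots,Q-1\}$ is a *replica number*, $\lambda$ is a label, and $r\in\{0,1,2\}$ is a *role*.

Let $u$ be a node at depth $j$, and let $r_1,\dots,r_j$ be the roles on the path to it. Define
$$p_u(\theta)=\sum_{i=1}^{j}r_i\theta^{i-1},\qquad e(u,\lambda)=\alpha\,p_u(\theta)+\beta .$$
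The *variable* of the child $(b,\lambda,r)$ of $u$ is the variable in position $r$ of the triple $e(u,\lambda)$.

Order the children of $u$ by variable, then by $b$, then by $\lambda$. A *block* is the set of children of $u$ with a given variable and a given $b$. Its *level* is the depth of these children. Every block is non-empty, is consecutive in the order, and has at most $\Lambda$ members. The slots $1,\dots,S$ are the leaves from left to right.

**Sites:** Let the path to slot $t$ be $(b_j,\lambda_j,r_j)_{j=1}^m$. The set $A_t$ consists of the numbers
$$\sum_{j=1}^m\big(a_jQ\Lambda+b_j\Lambda+\lambda_j\big)K^{m-j},$$
where each $a_j$ is a permitted color for the variable of the $j$-th node on the path. Thus a digit in base $K$ encodes a color, a replica number and a label. Two sites of $A_t$ differ by a multiple of $Q\Lambda>L+1$, which proves (a).

**Travel times:** Suppose that the paths to slots $t$ and $t+1$ first differ at depth $j$. If the two nodes at that depth have the same variable, put $g_t=2\Lambda K^{m-j}$. Otherwise put $g_t=K^{m-j+1}$. The total for depth $j$ is at most
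$$K^{j-1}\big(K\cdot2\Lambda K^{m-j}+\Lambda\cdot K^{m-j+1}\big)=3\Lambda S .$$
Put $g_0=g_S=S$. The sum is now at most $4m\Lambda S=LS/m$, and we increase $g_S$ to obtain equality.

A *strategy* gives each block a permitted color for its variable. It maps each tree node at depth $j$ to a string of $j$ digits, and in particular maps each slot $t$ to a site of $A_t$.

For a yes-graph, use the same rainbow coloring everywhere. For each $u$, $b$ and $\lambda$, the three roles receive different colors. So the children of $u$ receive all $K$ digits, and the map from slots to sites is a bijection.

Consecutive siblings with the same variable have the same color, and their replica numbers differ by at most one. Their digits therefore differ by at most $2\Lambda-1$. Since the lower digits contribute less than $K^{m-j}$, the bound $g_t$ holds in this case. In the other case the two sites share their first $j-1$ digits, so the bound holds again. This proves (b).

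### 3.2 Analysis for a No-Graph

We need a version of the classical survival estimate for critical branching processes that uses only second moments.

**Lemma 3.2** *Let $0<\kappa\le1$ and $m\ge2$. Let $Z_0=1,Z_1,\dots,Z_m$ be a non-negative integer martingale with $Z_{j+1}\le3Z_j$. Suppose that the conditional variance of $Z_{j+1}$ is at least $\kappa Z_j$ whenever $Z_j\le m$. Then $\Pr[Z_m>0]\le16/(\kappa m)$.*

**Proof.** Write $x_+=\max(x,0)$. Put $c=\kappa/8$ and $\psi_h(z)=(1-z/h)_+^2$. We claim that for $1\le h\le m-c$, conditioned on any history with $Z_j=z$,
$$\mathbb E\,\psi_h(Z_{j+1})\ge\psi_{h+c}(z).\tag{2}$$
This is clear if $z=0$ or $z\ge h+c$. Otherwise let $Y=z-Z_{j+1}$ and $v=h-z>-c$. Then $Y$ is an integer, $\mathbb EY=0$, $|Y|\le2z$ and $\mathbb EY^2\ge\kappa z$. After multiplication by $h^2$, (2) becomes
$$\mathbb E(v+Y)_+^2\ge\Big(v+\frac{cz}{h+c}\Big)^2 .$$

Suppose that $v\ge c$. Checking $Y\ge-v$ and $Y<-v$ separately gives
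$$(v+Y)_+^2\ge v^2+2vY+\min(Y^2,v|Y|).$$
The last term is at least $Y^2\min(1,v/2z)$. So the left side is at least $v^2+\frac\kappa2\min(v,z)$. Both $v$ and $z$ lie between $c$ and $h+c$, so the right side is at most $v^2+3c\min(v,z)$, which is smaller.

Suppose that $v<c$. The quantity squared on the right lies between $0$ and $2c$. We have $\kappa z\le\mathbb EY^2\le2z\,\mathbb E|Y|=4z\,\mathbb EY_+$. Since $Y$ is an integer and $v>-1/2$, the left side is at least $\mathbb EY_+/4\ge\kappa/16\ge4c^2$. This proves (2).

Applying (2) $m$ times gives
$$\Pr[Z_m=0]=\mathbb E\,\psi_1(Z_m)\ge\psi_{1+mc}(1)\ge1-\frac2{mc}.\qquad\square$$

**Lemma 3.3** *For a no-graph, every strategy uses at most $16S/(\kappa m)$ sites, where $\kappa=\gamma/24$.*

**Proof.** Choose a uniformly random site, one digit at a time. Let $Z_j$ be the number of tree nodes at depth $j$ that are mapped to its first $j$ digits. The site is used exactly when $Z_m>0$.

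Condition on the first $j$ digits. Let $U$ be the set of nodes mapped to them, and let $z=|U|$. For a node $u$ and a replica number $b$, the colors of the corresponding blocks form a coloring $\chi(u,b)$ of all the variables. If the next digit encodes $(a,b,\lambda)$, then
$$Z_{j+1}=\sum_{u\in U}N_a^{\chi(u,b)}\big(e(u,\lambda)\big).$$
Each term is at most 3 and has mean 1, because $a$ is uniform.

It remains to bound the variance when $z\le m$. The nodes of $U$ have the same replica numbers and labels on their paths, so their role strings are distinct. The $p_u$ are therefore distinct polynomials of degree less than $m$. With probability at least $1-m^3/2q\ge1/2$, their values at $\theta$ are all different.

Fix such a $\theta$, and fix $a$ and $b$. As $\alpha$ and $\beta$ vary, the triples $e(u,\lambda)$ for $u\in U$ are uniform and pairwise independent. The variances of the terms therefore add. Averaging over $a$ and using (1) gives at least $\gamma z/12$. So the variance of $Z_{j+1}$ is at least $\gamma z/24$, and Lemma 3.2 applies. □

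**Proof of Lemma 3.1(c).** Call a block at level $j$ *mixed* if two of the chosen slots below it have sites with different colors in digit $j$. Consider two such sites, and let $i\le j$ be the first digit in which their colors differ. They agree before digit $i$, and they have the same replica number in digit $i$. Their distance is therefore at least
$$(Q-1)\Lambda K^{m-i}\ge(Q-1)\Lambda K^{m-j}.$$

There are at most $\Lambda K^{m-j}$ slots below the block. Different blocks at one level cover disjoint intervals of slots, so these distances add. Hence at most $4LS/(Q-1)=S/m^2$ slots lie below mixed blocks at level $j$.

Discard the chosen slots below mixed blocks at all levels. There are at most $S/m$ of them. The remaining choices give at most one color to each block, so they extend to a strategy. Lemma 3.3 now gives (c) with $c_0=1+16/\kappa$. □

### 3.3 Several Windows

**Proof of Theorem 1.2.** Take a path with unit edge lengths on the $S$ sites. The walk starts at site 0 at time 0 and must return by time $LS/m$. Put one request of unit profit at each site $x$. For each $t$ with $x\in A_t$, give it the window consisting of the single instant $g_0+\dots+g_{t-1}$.

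For a yes-graph, (b) gives a walk of profit $S$. For a no-graph, a walk is at no more than one site at each instant and travels at most $LS/m$. By (c) its profit is at most $c_0S/m$. The gap is $m/c_0$, and $n\le(mM)^{O(m)}$.

For constant $m$ the reduction takes polynomial time, which proves the first statement. For the second, fix $\delta>0$ and take $m=\lceil M^\delta\rceil$. Then $\log n/\log\log n=O_\delta(m)$. For large $M$, an $o(\log n/\log\log n)$ approximation distinguishes the two cases. If it runs in quasi-polynomial time, the total time is $2^{M^{O(\delta)}}$. As $\delta$ is arbitrary, NP ⊆ SUBEXP. □

### 3.4 Service Times

With one window per request, nothing forbids the vehicle to serve a site outside its slots. We make this expensive instead. Half of each slot is filled with copies of a smaller instance, placed next to the sites that the slot allows. A vehicle that works elsewhere misses these copies.

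We define instances $I_0,\dots,I_m$. The instance $I_i$ has its positions and windows in $[0,H_i]$, and has an associated unit of profit $P_i$. The instance $I_0$ is empty, and $H_0=P_0=1$. Write $h=H_{i-1}$ and $\Pi=2LS$.

**Construction of $I_i$:**

1. Place site $x$ at position $4hx$. Call $[4hx,4hx+h]$ its *cluster*.
2. Divide time into $S$ slots of length $4hL$. Put a *gap* of length $4hg_0$ before the first slot, and a gap of length $4hg_t$ after slot $t$.
3. Divide each slot into $2L$ *periods* of length $2h$. There are $\Pi$ periods in all.
4. For each period of slot $t$ and each $x\in A_t$, place a copy of $I_{i-1}$ in the cluster of $x$ and in the first half of the period.
5. At each site place identical *new requests* with window $[0,H_i]$, total service time $2Lh$ and total profit $2LP_{i-1}$.

Here $H_i=2(1+1/m)\Pi h$ is the total length of the slots and gaps, and $P_i=\Pi P_{i-1}$. Both are integers.

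Step 5 has two versions. We can use $2LP_{i-1}$ requests of profit 1 and service time $h/P_{i-1}$. Or we can use $2Lh$ requests of service time 1 and profit $P_{i-1}/h$. The proofs below apply to both. The ratio $h/P_{i-1}$ equals $(2+2/m)^{i-1}$, so a final scaling makes all numbers integers. The instance $I_m$ has size $(mM)^{O(m^2)}$.

**Lemma 3.4** *For a yes-graph, $I_i$ has a solution of profit $iP_i$ that starts at position 0 at time 0 and is back there at time $H_i$.*

**Proof.** We use induction on $i$. Spend slot $t$ at the site $x_t$ given by (b), and travel during the gaps. In the first half of each period, run the solution for the copy of $I_{i-1}$ at $x_t$. In the second half, serve new requests for time $h$. The $2L$ periods of the slot complete all new requests at $x_t$. Every site is used, so the profit is $\Pi(i-1)P_{i-1}+P_i=iP_i$. □

**Lemma 3.5** *For a no-graph, every solution of $I_m$ has profit at most $(c_0+4)P_m$.*

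**Proof.** Allow the vehicle to move freely on the real line at speed at most one, and to start and end anywhere. Let $V_iP_i$ be the best profit in $I_i$ under these rules, and fix a solution that attains it.

Call a period *attended* if the solution serves a request from one of its copies of $I_{i-1}$. Let $\eta$ be the fraction of periods that are not attended. Clusters are at least $3h$ apart and a period lasts $2h$. So in an attended period the vehicle touches exactly one cluster. The profit from all the copies is therefore at most $(1-\eta)V_{i-1}P_i$.

By (a), the vehicle cannot reach the clusters of two sites of $A_t$ during slot $t$. Thus each slot with an attended period determines one site of $A_t$. Call these sites *attended*.

Moving between the clusters of $x$ and $x'$ takes time at least $3h|x-x'|$, and $H_i\le8hLS$. The sequence of attended sites therefore satisfies the hypothesis of (c). So there are at most $c_0S/m$ attended sites, and their new requests are worth at most $c_0P_i/m$.

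New requests at other sites can be processed only in gaps and in unattended periods. These have total length $2\Pi h/m+2\eta\Pi h$. New requests pay $P_{i-1}/h$ per unit of service time, so they add at most $(2/m+2\eta)P_i$. Altogether,
$$V_i\le(1-\eta)V_{i-1}+2\eta+\frac{c_0+2}{m}\le\max(V_{i-1},2)+\frac{c_0+2}{m}.$$
Since $V_0=0$, we obtain $V_m\le c_0+4$. □

**Proof of Theorem 1.1.** Use $I_m$, with start and end at position 0. Lemmas 3.4 and 3.5 give a gap of $m/(c_0+4)$ with $n\le(mM)^{O(m^2)}$. For constant $m$ the reduction is polynomial. For $m=\lceil M^\delta\rceil$ we have $\log n=O_\delta(m^2\log m)$, and hence $\sqrt{\log n/\log\log n}=O_\delta(m)$. The argument ends as in Section 3.3. □

## 4 The Recursive Algorithm

In this section service is instantaneous. The algorithm deletes one node at a time until only paths or single nodes remain. We first describe the recursive step and then the base case.

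### 4.1 Deleting a Node

Fix a node $v$. Suppose that we have a $j^2$-approximation on $G-v$, for a positive integer $j$, that works for all endpoints, times and rewards $f_X$.

Attach a new leaf to $v$ at distance zero. Move the requests of $v$ to this leaf, and also move $s$ and $t$ there if they equal $v$. The leaf is isolated once $v$ is deleted. On a single node, waiting serves every request that can be served, so the assumption still holds.

Let $\sigma'=\sigma+\mathrm{dist}(s,v)$ and $\tau'=\tau-\mathrm{dist}(v,t)$. If $\sigma'>\tau'$, no feasible walk visits $v$ and we recurse directly. Otherwise take $a\in\{-\infty\}\cup[\sigma',\tau']$ and $b\in[\sigma',\tau']\cup\{+\infty\}$ with $a\le b$. An *$(a,b)$-trip* is a timed walk with the following properties.

- It starts at $v$ no earlier than $a$, or at $(s,\sigma)$ if $a=-\infty$.
- It ends at $v$ by time $b$, or at $t$ by time $\tau$ if $b=+\infty$.
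- It does not otherwise visit $v$.

Every feasible walk splits into trips whose intervals $(a,b]$ are disjoint. Conversely, trips with $a_1\le b_1\le a_2\le b_2\le\cdots$ can be joined into a feasible walk, with shortest paths at the two ends if needed. By trying all first and last nodes in $G-v$, we can find a $j^2$-approximate $(a,b)$-trip for $f_X$.

The algorithm keeps a stack. Entry $i$ has a trip, an interval $(a_i,b_i]$ and a weight $w_i$. The set $X$ consists of the requests served by the trips on the stack.

**Procedure: Test($b$)**

1. For each $a\in\{-\infty,\sigma',b_1,b_2,\dots\}$ with $a\le b$ and $a\ne+\infty$ do
   - (a) $P\leftarrow$ a $j^2$-approximate $(a,b)$-trip for $f_X$, if any trip exists
   - (b) $W\leftarrow\sum_{i:\,b_i>a}w_i$
   - (c) If $f_X(P)>(1+1/j)W$, return the entry with trip $P$, interval $(a,b]$ and weight $f_X(P)-W$
2. Return **Failure**

**Algorithm: Trips($G,v$)**

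1. While Test($\tau'$) succeeds do
   - (a) $b\leftarrow$ the end of the top entry, or $\sigma'$ if the stack is empty
   - (b) If Test($b$) fails, use binary search to increase $b$ to an integer at most $\tau'$ for which Test($b$) succeeds and Test($b-1$) fails
   - (c) Push the entry returned by Test($b$)
2. While Test($+\infty$) succeeds, push the entry that it returns
3. Select the top entry. After selecting entry $k$, select the highest entry $i<k$ with $b_i\le a_k$, as long as one exists
4. Return the walk formed by the selected trips, or a shortest path if the stack is empty

The binary search only maintains a failing lower end and a succeeding upper end, so it does not require Test to be monotone. Each push adds a request to $X$. The algorithm therefore makes polynomially many recursive calls.

**Lemma 4.1** *Trips($G,v$) is a $(j+1)^2$-approximation.*

**Proof.** Let $F_k$ be the marginal reward of entry $k$ when it was pushed, and let $w=\sum_kw_k$. Then
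$$F_k=w_k+\sum_{i<k:\ b_i>a_k}w_i .$$
The ends $b_i$ are non-decreasing. So for a selected entry $k$, this sum runs over exactly the entries skipped after selecting $k$. By submodularity, the output has reward at least the sum of $F_k$ over the selected entries, which is $w$.

The condition in Test gives $F_k\le(j+1)w_k$. Thus the final set $X$ satisfies $f(X)\le(j+1)w$.

Now let $O$ be an $(a,b)$-trip of an optimum walk. Consider the moment at which the stack holds exactly the entries with $b_i\le b$. If $b=+\infty$, then Test($+\infty$) fails at this moment. Otherwise, either Step 1 ends and Test($\tau'$) fails, or the next entry has an end $b'>b$ and Test($b'-1$) fails. In each case Test($b^*$) fails for some $b^*\ge b$, with $b^*$ finite if $b$ is.

Let $a^*$ be the largest start tried by this test with $a^*\le a$. Then $O$ is also an $(a^*,b^*)$-trip, and $b_i>a^*$ holds exactly when $b_i>a$. The failure of the test shows that
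$$f_X(O)\le j^2\Big(1+\frac1j\Big)\sum_{i:\ a<b_i\le b}w_i .$$
This remains true as $X$ grows. The intervals of the optimum's trips are disjoint, so summing gives
$$\mathrm{OPT}\le f(X)+\sum_Of_X(O)\le(j+1)w+(j^2+j)w=(j+1)^2w .\qquad\square$$

### 4.2 Paths

Here each request has one window and the reward is additive. We need only some constant ratio and do not try to optimize it. Contract the edges of length zero, and number the nodes $1,\dots,r$ along the path.

Call $\sigma$ and the endpoints of the windows *critical times*. Let $\mathcal T$ be the set of times in $[\sigma,\tau]$ that equal a critical time plus a sum of at most ten distances between nodes. This set has polynomial size.

**Lemma 4.2** *Some timed walk with all its times in $\mathcal T$ has profit at least $\mathrm{OPT}/2$.*

**Proof.** Take an optimum walk with the fewest visits. A *turn* is a maximal run of consecutive visits to one node that is preceded and followed by the same neighbor. Turns alternate between local maxima and local minima.

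Among three consecutive turns, the first and third are of the same kind. Let $C$ be the less extreme of these two, breaking ties arbitrarily, and let $u$ be its node. The walk visits $u$ again between the middle turn and the other outer turn, inclusive. Call the shortest subwalk containing $C$ and this visit a *loop*.

The time interval of the loop contains a critical time $T$. Otherwise the second visit would serve everything that $C$ serves, and $C$ could be deleted. Since the loop starts and ends at $u$, we may replace it by the single visit $(u,T)$. We call this visit an *anchor*.

Divide the turns into consecutive groups of three, leaving at most two over. The loops of different groups are disjoint. Assign each served request to one visit that serves it. Replace the loops of either the odd groups or the even groups, whichever loses at most half of the profit. Every subwalk with no anchor in its interior now has at most nine turns.

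Finally, put $T'_0=\sigma$. Let $T'_i$ be the larger of $T'_{i-1}+\ell(v_{i-1},v_i)$ and the latest critical time not exceeding $T_i$. By induction $T'_i\le T_i$, so the walk stays feasible and loses no request. Anchors keep their times. Each $T'_i$ is therefore a critical time plus the length of a subwalk with at most nine turns, and lies in $\mathcal T$. □

**Lemma 4.3** *OTW on a path has a polynomial time 4-approximation.*

**Proof.** Form an acyclic graph whose states are the pairs $(v,T)$ with $T\in\mathcal T$, and whose arcs are the feasible steps that increase time. Add the virtual states and arcs
$$(r,-\infty)\to(r-1,-\infty)\to\dots\to(s,-\infty)\to(s,\sigma),$$
$$(t,T)\to(t,+\infty)\to(t+1,+\infty)\to\dots\to(r,+\infty)\quad\text{for every }T\in\mathcal T.$$
Paths from $(r,-\infty)$ to $(r,+\infty)$ correspond to timed walks with times in $\mathcal T$.

For states $p=(v,a)$ and $p'=(v,b)$, let $c(p,p')$ be the profit of the requests at $v$ with $a<R\le b\le D$. The *left credit* of a path is the sum of $c(p,p')$ over successive visits $p,p'$ to the same node $v$ between which the path uses only nodes smaller than $v$. Each request is counted at most once, and only if it is served. Define the *right credit* in the same way after reversing the numbering of the nodes.

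Every served request counts toward at least one credit. To see this, take the first visit that serves it. Any previous visit to its node $v$ occurred before the release time, and between successive visits the walk stays on one side of $v$. If there is no previous real visit, one of the two orientations supplies a virtual one. So one of the credits of the walk in Lemma 4.2 is at least $\mathrm{OPT}/4$.

It remains to maximize the left credit. For $p,p'$ at node $v$, let $E(p,p')$ be the best left credit of a path from $p$ to $p'$ that uses only nodes at most $v$, or $-\infty$ if there is no such path. We have $E(p,p)=0$. For $p\ne p'$, the value $E(p,p')$ is the maximum of the following.

- $c(p,p')$, if $p\to p'$ is an arc.
- $E(p,p'')+E(p'',p')$, for a state $p''$ at $v$ strictly between them in time.
- $c(p,p')+E(o,o')$, for arcs $p\to o$ and $o'\to p'$ with $o,o'$ at node $v-1$.

This table has polynomial size. We compute it for both orientations and return the better walk. □

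Lemmas 4.1 and 4.3 give the following theorem by induction on the depth. The nodes to delete can be found by exhaustive search within the stated time.

**Theorem 4.4** *OTW has a $(d+2)^2$-approximation on graphs of path-depth $d$. OTW with several windows and a monotone submodular reward has a $(d+1)^2$-approximation on graphs of node-depth $d$. On inputs of length $N$, both run in time $N^{O(d+1)}$.*

## 5 Application to Minor-Closed Classes

To connect Theorem 4.4 with the lower bounds, we show that combs are the only obstruction to bounded path-depth.

**Lemma 5.1** *A graph with no $k$-comb minor has path-depth at most $2k^3$.*

**Proof.** Let $Z$ be any path in the graph. Consider a matching of edges that touch $Z$ but are not edges of $Z$. We claim that it has fewer than $k^2$ edges.

At most $k-1$ of these edges have exactly one end on $Z$, since $k$ such edges give a $k$-comb minor. View the others as intervals of $Z$.

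- If $k$ intervals contain a common edge of $Z$, then the part of $Z$ on one side of that edge is the spine of a comb minor. The $k$ ends on the other side are its leaves.
- If $k$ intervals are pairwise disjoint, use their matching edges as shortcuts in $Z$. Each shortcut skips a node adjacent to the new path, and these nodes are the leaves of a comb minor.

The intervals have distinct ends, so pairwise intersecting intervals contain a common edge. Since interval graphs are perfect, there are at most $(k-1)^2$ intervals. This proves the claim.

The ends of a maximal such matching form a set $Y$ of fewer than $2k^2$ nodes. After $Y$ is deleted, the remaining nodes of $Z$ form components that are paths.

Now take a depth-first search tree of a component. Call a node *branching* if it has at least two children. A downward path contains at most $k-1$ branching nodes, since otherwise we obtain a $k$-comb minor.

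Suppose that every downward path from $u$ has at most $i$ branching nodes. We show by induction on $i$ that the subtree of $u$ induces a graph of path-depth at most $2k^2(i+1)$. Let $Z$ be the path from $u$ down to the first branching node or leaf, and delete the corresponding set $Y$. What remains of $Z$ consists of path components. Every other remaining component lies in the subtree of one child of the last node of $Z$, because a depth-first search tree has no edges between such subtrees. The induction hypothesis applies to these subtrees. Taking $i=k-1$ completes the proof. □

**Proof of Theorem 1.3.** If $\mathcal G$ excludes the $k$-comb, then Lemma 5.1 and Theorem 4.4 give a $(2k^3+2)^2$-approximation for OTW.

Suppose that $\mathcal G$ excludes the path on $k$ nodes. A downward path in a depth-first search forest has at most $k-1$ nodes, so deleting the roots $k-1$ times removes the whole graph. The node-depth is therefore at most $k-1$, even after the leaf transformation. Theorem 4.4 gives a $k^2$-approximation with service times, and also with several windows.

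If $\mathcal G$ contains all paths, Theorems 1.1 and 1.2 give the lower bounds in the last two rows.

Suppose that $\mathcal G$ contains all combs. Take the unit profit instance of Theorem 1.1, and split its nodes by edges of length zero so that each carries at most one request. Apply the leaf transformation, and attach an empty leaf to any node that has none. The result is an equivalent instance of OTW on a comb, with at most one request per node and with $n$ increased by a constant factor. This gives the lower bounds in the first row.

The matching upper bounds follow from Fact 2.2, together with the leaf transformation for the second row. □

## 6 Conclusions

For each of the three problems, and under the stated complexity assumptions, a minor-closed class either admits a constant ratio or is as hard as the class of all graphs.

Two questions remain close to our proofs. The instances of Section 3.4 need the ratio of profit to service time to vary between levels. We do not know whether the line admits a constant ratio when profits and service times are *both* equal to one. We also do not know the right dependence on $d$ in Theorem 4.4, or whether a ratio depending only on $d$ can be achieved in time whose exponent is independent of $d$. The constant ratio for a fixed number of distinct windows obtained by Chekuri and Kumar [6] suggests looking for such parameters in the windows as well as in the graph.
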